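\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\tz}{\tilde{\mathbf{z}}}
\newcommand{\hxi}{\hat{\xi}}
\newcommand{\Opt}{\mathsf{Opt}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\adj}{adj}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
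\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Initial Disagreement Replaces Persistent Excitation\\ in Personalized Gradient Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In personalized gradient tracking, each agent of a network fits a quadratic model of its user's cost by recursive least squares, from noisy values at its own iterates. The available learning guarantee needs an engineering cost that keeps the iterates moving. We ask what happens when this cost is constant. A single greedy learner is then known to settle at a wrong point, in the scalar linear case almost surely. We show that a network can behave in the opposite way. The consensus transient leaves permanent gaps between the information matrices of the agents. As long as the estimated aggregate cost is strongly convex, a suboptimal limit almost surely forces these gaps to satisfy an explicit algebraic relation. We deduce that, in any dimension, on large networks and for generic initializations, the algorithm finds the exact optimum and has sublinear regret, except with a probability that vanishes with the step-size. No dither is added and the iterates converge. In a scalar example, one agent fails almost surely, while two agents fail with exponentially small probability.
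\end{abstract}

\section{Introduction}

Networks that serve people, such as smart buildings or fleets of vehicles, must balance engineering goals against the comfort of their users. The former can be modeled in advance, while the latter has to be inferred from feedback during operation. Trying bad decisions on purpose is unwelcome in such systems, so one would like to learn only from the decisions that would be taken anyway.

Notarnicola, Simonetto, Farina and Notarstefano~\cite{NSFN} proposed a distributed algorithm of this kind, called personalized gradient tracking. Each of $N$ agents runs gradient tracking on an estimated cost, and updates the estimate by recursive least squares (RLS) from noisy values at its current iterate. Their regret bound contains a learning term, which is shown to be sublinear if the regressors are stationary, ergodic and persistently exciting. The excitation is attributed to the time variation of the engineering cost.

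This paper studies the same algorithm when there is no such variation. The problem is
\begin{equation}\label{eq:problem}
 \min_{x\in\R^n}\ f(x)\triangleq\sum_{i=1}^N\big(V_i(x)+U_i(x)\big),
\end{equation}
where agent $i$ knows the engineering cost $V_i$ but not the user's cost $U_i$. With $\bar x_t$ the average of the local iterates and $x_\star$ the minimizer, the regret is
\[
 \mathrm{Reg}_T\triangleq\sum_{t=1}^T\big(f(\bar x_t)-f(x_\star)\big).
\]

One expects linear regret. The agents reach consensus and then ask about the same point, so the network should act like one greedy learner, and greedy least squares is known to stop learning too early. However, the algorithm of~\cite{NSFN} has $N$ separate estimators, and their first questions are asked at \emph{different} points. We ask whether this transient can change the limit. It can, and our contributions are the following.

First, we prove an almost sure alternative (Theorem~\ref{thm:alternative}). When the estimated aggregate cost is eventually strongly convex, the differences between the agents' information matrices converge. Either the network finds the true optimum, or the limiting differences satisfy an explicit algebraic relation.

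Second, we show that the second case can be excluded from the initialization, up to a probability that vanishes with the step-size (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The required condition is generic (Theorem~\ref{thm:generic}). For the unmodified algorithm of~\cite{NSFN} it holds for almost all starting points, on every network of large diameter with diagonalizable weights. If the agents may choose their own initial RLS matrices, it holds generically on every network with enough agents.

Third, in a scalar example the transition occurs between one agent and two (Proposition~\ref{prop:scalar}).

Informally, the reason is this. In one dimension, RLS revises a slope in proportion to the distance between the current decision and the mean of the past ones. A single learner can come to rest at that mean. Two agents have two means, at a distance of order $1/t$, and their common decision cannot rest at both. The resulting revisions are square summable, but the loop amplifies them multiplicatively, and this turns out to be incompatible with finite information.

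\paragraph*{Literature survey}
Personalized optimization was introduced in a centralized bandit setting in~\cite{SDMB}. Networked versions use Gaussian processes~\cite{OSD}, RLS~\cite{NSFN,CN}, neural networks~\cite{BCN} or dither signals~\cite{MCTN}. The underlying gradient tracking scheme goes back to~\cite{DS,NOS,QL}, among others. We know of no result in this line that gives the exact optimum from noisy values without excitation or deliberate exploration.

Incomplete learning by greedy least squares was exhibited by Lai and Robbins~\cite{LR}; see also~\cite{dBZ,KZ}. These works prove failure with positive probability. The closest and strongest result is due to Kaji, Kandori and Yamamoto~\cite[Theorem~5]{KKY}. They consider one learner, a scalar linear regression, and a smooth decision rule satisfying a transversality condition, and prove failure with probability one for almost every regular parameter. Our results show that this conclusion can be reversed when the same kind of learning is split among agents. Greedy methods are also known to succeed when fresh, diverse contexts keep arriving~\cite{BBK}. Here nothing arrives except measurement noise.

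We borrow two ideas. One is the Bayesian embedding of least squares~\cite{Sternby,Kumar}, which gives convergence of the estimates without excitation. The other comes from products of random matrices: multiplicative noise turns a small additive input into heavy tails~\cite{Kesten}, and such products can be studied through measures on directions~\cite{FK}.

\paragraph*{Notation}
We write $\|\cdot\|$ for Euclidean and spectral norms, $\col$ for stacking, $\one$ for the all-one vector and $\adj$ for the adjugate. Polynomials $Q(x)=\frac12x^\top Px+q^\top x+r$, with $P$ symmetric, are identified with vectors through coordinates that are orthonormal for $r^2+\|q\|^2+\|P\|_F^2$. The regressor $\chi(x)$ is defined by $Q(x)=Q^\top\chi(x)$, and $\psi(x)\triangleq\chi(x)\chi(x)^\top$.

\section{Problem Assumptions}

We treat two model classes $\cP\cong\R^p$ together. The \emph{quadratic model}, used in~\cite{NSFN}, consists of all polynomials of degree at most two, so $p=(n+1)(n+2)/2$. The \emph{affine model} consists of those of degree at most one, so $p=n+1$. It describes users of known curvature, the known part being included in $V_i$.

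\begin{assumption}\label{ass:cost}
Each $V_i$ is $C^3$ and satisfies $m_VI\preceq\nabla^2V_i\preceq L_VI$ with $m_V>0$. Each $U_i$ is an unknown polynomial $\xi_i\in\cP$.
\end{assumption}

\begin{assumption}\label{ass:noise}
The feedback noises $\epsilon_{i,t}$ are independent $\mathcal N(0,\sigma^2)$ variables, $\sigma>0$. The vector $\xi=\col(\xi_1,\dots,\xi_N)$ is independent of them and has a Lebesgue density.
\end{assumption}

We denote the joint law by $\PP$. The algorithm knows neither $\sigma$ nor the density. Since the density is arbitrary, our almost sure statements hold for Lebesgue-almost every fixed $\xi$.

\begin{assumption}\label{ass:graph}
The weight matrix $\WW=[w_{ij}]$ is doubly stochastic with positive diagonal. The digraph with an edge from $j$ to $i$ whenever $w_{ij}>0$ is strongly connected.
\end{assumption}

These three assumptions are in force throughout.

\section{Personalized Gradient Tracking without Excitation}

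\subsection{Distributed Algorithm Description}

Agent $i$ starts from deterministic $x_{i,0}\in\R^n$, $\hxi_{i,0}\in\cP$ and $0\prec R_{i,0}\preceq\eta I$, and sets $d_{i,0}=g_{i,0}=\nabla(V_i+\hxi_{i,0})(x_{i,0})$. For $t\ge1$ and a step-size $\alpha>0$, it computes
\begin{subequations}\label{eq:algo}
\begin{align}
 x_{i,t}&=\textstyle\sum_jw_{ij}x_{j,t-1}-\alpha d_{i,t-1},\\
 y_{i,t}&=U_i(x_{i,t})+\epsilon_{i,t},\\
 R_{i,t}^{-1}&=R_{i,t-1}^{-1}+\psi(x_{i,t}),\\
 \hxi_{i,t}&=\hxi_{i,t-1}+\big(y_{i,t}-\hxi_{i,t-1}(x_{i,t})\big)R_{i,t}\chi(x_{i,t}),\\
 g_{i,t}&=\nabla(V_i+\hxi_{i,t})(x_{i,t}),\\
 d_{i,t}&=\textstyle\sum_jw_{ij}d_{j,t-1}+g_{i,t}-g_{i,t-1}.
\end{align}
\end{subequations}
For the quadratic model with $R_{i,0}=\eta I$ and $\hxi_{i,0}=0$, this is Algorithm~1 of~\cite{NSFN} in information form. We have only removed the antisymmetric coordinates of $P$, which that algorithm never updates.

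Let $\Opt$ be the event that all $x_{i,t}$ converge to a common point $x_\infty$ with $\nabla f(x_\infty)=0$. If $f$ is strongly convex, as it is for convex users, then on $\Opt$ we have $x_\infty=x_\star$ and $\mathrm{Reg}_T=o(T)$.

Gradient tracking needs some convexity of the estimated cost. For $L\in[0,\infty]$, let
\[
 \Theta_L\triangleq\Big\{\theta\in\cP^N:\ \max_i\|\nabla^2\theta_i\|\le L,\quad \frac1N\sum_i\nabla^2\theta_i\succeq-\frac{m_V}2I\Big\},
\]
and, with $\hxi_t=\col(\hxi_{1,t},\dots,\hxi_{N,t})$, define the events
\[
 \Omega_L(t_0)\triangleq\{\hxi_t\in\Theta_L\text{ for all }t\ge t_0\},\qquad\Omega_L\triangleq\bigcup_{t_0}\Omega_L(t_0).
\]
Individual estimated costs may be nonconvex on these events. Assumption~2.3(i) of~\cite{NSFN} implies $\PP(\Omega_L)=1$ for some finite $L$. In the affine model, $\Omega_0(0)$ always holds.

\subsection{Information Gaps between the RLS Estimators}

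The central objects are the \emph{information gaps}
\begin{equation}\label{eq:gap}
 \Delta_{j,t}\triangleq R_{j,t}^{-1}-R_{1,t}^{-1}=\Delta_{j,0}+\sum_{s=1}^t\big(\psi(x_{j,s})-\psi(x_{1,s})\big).
\end{equation}
Any agent may be given the label $1$.

\begin{definition}\label{def:deg}
A tuple $(\Delta_2,\dots,\Delta_N)$ of symmetric $p\times p$ matrices is \emph{degenerate} if there are a matrix $R\succeq0$, a nonconstant $Q\in\cP$ and a nonzero $k\in\cP$ such that
\begin{equation}\label{eq:deg}
 Q^\top\Delta_j\adj(I+R\Delta_j)\,k=0,\qquad j=2,\dots,N.
\end{equation}
\end{definition}

For one agent the condition is vacuously true. Each further agent adds an equation, but no unknown.

\begin{theorem}\label{thm:alternative}
For each $L<\infty$ there is $\bar\alpha(L)>0$ such that, for every $\alpha\le\bar\alpha(L)$ and every initialization, the following holds almost surely on $\Omega_L$. All $x_{i,t}$ converge to a common point $x_\infty$, and the gaps $\Delta_{j,t}$ have finite limits $\Delta_j$. If $\nabla f(x_\infty)\ne0$, then $(\Delta_2,\dots,\Delta_N)$ is degenerate, and \eqref{eq:deg} has a solution with $R\preceq\eta I$ and $Q(x_\infty)=0$.
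\end{theorem}

The proof is in Appendix~\ref{app:alternative}. Since the iterates converge, $R_{i,t}^{-1}/t$ tends to a matrix of rank one, so the regressors are not persistently exciting.

\subsection{Convergence and Regret Analysis}

Let $x^0_{j,s}\triangleq\sum_l[\WW^s]_{jl}x_{l,0}$ be the pure consensus trajectory, and let
\begin{equation}\label{eq:gap0}
 \Delta_j^0\triangleq R_{j,0}^{-1}-R_{1,0}^{-1}+\sum_{s=1}^\infty\big(\psi(x^0_{j,s})-\psi(x^0_{1,s})\big).
\end{equation}
We call the initialization \emph{separating} if, for some labeling of the agents, $(\Delta_2^0,\dots,\Delta_N^0)$ is not degenerate. This property does not involve the costs, the noise or the step-size.

\begin{theorem}\label{thm:main}
If the initialization is separating, then for every $\tau>0$
\[
 \lim_{\alpha\to0}\PP\big(\Omega_\infty(\tau/\alpha)\setminus\Opt\big)=0.
\]
\end{theorem}

Thus, for small step-sizes, the only remaining obstacle is a loss of convexity of the aggregate estimate. The next result gives three settings in which this obstacle is controlled, so that nothing is assumed about the closed loop.

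\begin{corollary}\label{cor:main}
Let the initialization be separating. Let $\pi(\alpha)$ be the probability that $f$ is strongly convex and all $x_{i,t}$ converge to $x_\star$, in which case $\mathrm{Reg}_T=o(T)$.

(i) In the affine model, $\pi(\alpha)\to1$ as $\alpha\to0$.

(ii) In the quadratic model, if $\hxi_{i,0}=0$ and the $\xi_i$ are independent with laws $\mathcal N(0,\sigma^2R_{i,0})$, then
\[
 \liminf_{\alpha\to0}\pi(\alpha)\ge1-2^{n(n+1)/4}\exp\Big(-\frac{Nm_V^2}{16\sigma^2\eta}\Big).
\]

(iii) In the quadratic model, let the $U_i$ be almost surely convex. Fix $p$ points whose regressors span $\R^p$, and suppose that before the start each estimator receives $\ell$ noisy answers at each of them. For every $\delta>0$ there is a finite $\ell$ such that $\liminf_{\alpha\to0}\pi(\alpha)\ge1-\delta$.
\end{corollary}

The proofs are in Appendices~\ref{app:main} and~\ref{app:cor}. The finitely many preliminary answers in (iii) serve only to keep the estimates convex. They do not determine $x_\star$.

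\subsection{Generic Initializations}

Set
\[
 N_0\triangleq\frac{p(p+5)}2,\qquad\ell_0\triangleq\binom{n+3}3,\qquad\ell_1\triangleq\binom{N_0\ell_0+3}3.
\]

\begin{theorem}\label{thm:generic}
(i) Let $N\ge N_0$. For every $\WW$ and all starting points, the initialization is separating for Lebesgue-almost every choice of $R_{1,0},\dots,R_{N,0}$.

(ii) Let $R_{i,0}=\eta I$ for all $i$, with any $\eta>0$. If $\WW$ is diagonalizable over $\mathbb C$ and the graph has diameter at least $N_0(\ell_1+1)$, then the initialization is separating for Lebesgue-almost every $(x_{1,0},\dots,x_{N,0})$.
\end{theorem}

The proof is in Appendix~\ref{app:generic}. For the quadratic model, $N_0=12$ if $n=1$ and $N_0=75$ if $n=3$. Part (ii) concerns the algorithm of~\cite{NSFN} with no change at all. It covers every sufficiently large graph of bounded degree with symmetric weights, and the initial disagreement may be arbitrarily small. The diameter bound is very large, and we have not tried to optimize it.

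\begin{remark}
Some condition on the initialization is necessary. Take $x_{i,0}=0$, $\hxi_{i,0}=0$, $R_{i,0}=\eta I$ and $\nabla V_i(0)=0$ for all $i$. Then only the constant terms of the estimates are ever updated, and $x_{i,t}=0$ for all $t$, whatever the users' costs are.
\end{remark}

\section{Scalar Example}

In the simplest model, two agents are enough.

\begin{proposition}\label{prop:scalar}
Consider the affine model with $n=1$ and $R_{i,0}=\eta I$.

(i) Let $N=1$, $V_1''\equiv\kappa$ and $0<\alpha<2/\kappa$. Then almost surely $x_{1,t}\to x_\infty\ne x_\star$, so the regret is linear.

(ii) Let $N\ge2$, and suppose that the entries of $\WW\col(x_{1,0},\dots,x_{N,0})$ are not all equal. Then $\PP(\Opt)\to1$ as $\alpha\to0$. If the $\xi_i$ are independent with laws $\mathcal N(\hxi_{i,0},\sigma^2\eta I)$, there are $c,C>0$ such that
\[
 \PP(\Opt)\ge1-Ce^{-c/\alpha^2}\qquad\text{for all }\alpha\le\bar\alpha(0).
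\]
\end{proposition}

For two agents, the hypothesis in (ii) reads $x_{1,0}\ne x_{2,0}$ and $w_{12}\ne1/2$. Part (i) is the phenomenon of~\cite{KKY}. We prove it for comparison, because a gradient iterate is not a function of the current posterior and so is not covered by their theorem. Both parts are proved in Appendix~\ref{app:scalar}.

\section{Conclusions}

We showed that personalized gradient tracking can find the exact optimum of a static problem without exploration. The bounded differences that the consensus transient leaves between the estimators take the place of persistent excitation. Our proof gives no rate of convergence, and it uses Gaussian noise. It remains open whether success is almost sure at a fixed step-size, how many agents are needed in general, and whether the convexity event can be removed from Theorem~\ref{thm:main} for the quadratic model.

\begin{thebibliography}{99}\small
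\bibitem{NSFN} I. Notarnicola, A. Simonetto, F. Farina, and G. Notarstefano, ``Distributed personalized gradient tracking with convex parametric models,'' arXiv:2008.04363.
\bibitem{SDMB} A. Simonetto, E. Dall'Anese, J. Monteil, and A. Bernstein, ``Personalized optimization with user's feedback,'' \emph{Automatica}, vol.~131, 2021.
\bibitem{OSD} A. M. Ospina, A. Simonetto, and E. Dall'Anese, ``Time-varying optimization of networked systems with human preferences,'' arXiv:2103.13470.
\bibitem{CN} G. Carnevale and G. Notarstefano, ``A learning-based distributed algorithm for personalized aggregative optimization,'' in \emph{IEEE Conf. on Decision and Control}, 2022.
\bibitem{BCN} R. Brumali, G. Carnevale, and G. Notarstefano, ``Data-driven distributed optimization via aggregative tracking and deep-learning,'' arXiv:2503.04668.
\bibitem{MCTN} N. Mimmo, G. Carnevale, A. Testa, and G. Notarstefano, ``Extremum seeking tracking for derivative-free distributed optimization,'' arXiv:2110.04234.
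\bibitem{DS} P. Di Lorenzo and G. Scutari, ``NEXT: In-network nonconvex optimization,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~2, 2016.
\bibitem{NOS} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol.~27, 2017.
\bibitem{QL} G. Qu and N. Li, ``Harnessing smoothness to accelerate distributed optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, 2018.
\bibitem{LR} T. L. Lai and H. Robbins, ``Iterated least squares in multiperiod control,'' \emph{Adv. Appl. Math.}, vol.~3, 1982.
\bibitem{dBZ} A. V. den Boer and B. Zwart, ``Simultaneously learning and optimizing using controlled variance pricing,'' \emph{Management Sci.}, vol.~60, 2014.
\bibitem{KZ} N. B. Keskin and A. Zeevi, ``On incomplete learning and certainty-equivalence control,'' \emph{Oper. Res.}, vol.~66, 2018.
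\bibitem{KKY} T. Kaji, M. Kandori, and Y. Yamamoto, ``Persistent misperception with correctly specified models, Part I: General smooth policy,'' arXiv:2611.39026.
\bibitem{BBK} H. Bastani, M. Bayati, and K. Khosravi, ``Mostly exploration-free algorithms for contextual bandits,'' \emph{Management Sci.}, vol.~67, 2021.
\bibitem{Sternby} J. Sternby, ``On consistency for the method of least squares using martingale theory,'' \emph{IEEE Trans. Autom. Control}, vol.~22, 1977.
\bibitem{Kumar} P. R. Kumar, ``Convergence of adaptive control schemes using least-squares parameter estimates,'' \emph{IEEE Trans. Autom. Control}, vol.~35, 1990.
\bibitem{Kesten} H. Kesten, ``Random difference equations and renewal theory for products of random matrices,'' \emph{Acta Math.}, vol.~131, 1973.
\bibitem{FK} H. Furstenberg and Y. Kifer, ``Random matrix products and measures on projective spaces,'' \emph{Israel J. Math.}, vol.~46, 1983.
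\bibitem{HH} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\end{thebibliography}

\appendix
\section{Appendix}

Let $\PP_0$ be the law under which the $\xi_i$ are independent $\mathcal N(\hxi_{i,0},\sigma^2R_{i,0})$ vectors and the noise is unchanged. Both $\PP$ and $\PP_0$ are laws of $(\xi,\epsilon)$, neither depends on $\alpha$, and $\PP\ll\PP_0$. Hence events that are $\PP_0$-null, or whose $\PP_0$-probabilities tend to zero, have the same property under $\PP$. \emph{We work under $\PP_0$} unless stated otherwise.

Let $\cF_t$ be generated by all feedback up to time $t$. We use the following standard facts~\cite[Theorems~2.17 and~2.18]{HH}. A series of martingale differences with conditional variances $v_t$ converges almost surely on $\{\sum v_t<\infty\}$, and its $T$th partial sum is almost surely $o(T)$ on $\{\sum v_t/t^2<\infty\}$. The letters $c,C$ denote positive constants that may change from line to line.

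Bold letters denote stacked vectors. Let $W=\WW\otimes I_n$, $J=\frac1N\one\one^\top\otimes I_n$ and $\Pi=I-J$. Assumption~\ref{ass:graph} gives $\sigma_W\triangleq\|W-J\|<1$. Put $\bh_t=\bd_t-\bg_t\in\ker J$ and $\bz_t=(\bx_t,\bh_t)$. With $G=G(\bx,\theta)=\col(\nabla(V_i+\theta_i)(x_i))_i$, we have
\begin{equation}\label{eq:Gamma}
 \bz_{t+1}=\Gamma(\bz_t,\hxi_t),\qquad\Gamma(\bz,\theta)\triangleq\big(W\bx-\alpha(\bh+G),\ W\bh+(W-I)G\big).
\end{equation}
In particular, $\bz_{t+1}$ is $\cF_t$-measurable.

On the open set where $\frac1N\sum_i\nabla^2\theta_i\succ-m_VI$, the function $\sum_i(V_i+\theta_i)$ has a unique minimizer $\hat x(\theta)$, which is $C^2$ in $\theta$. There, $\Gamma(\cdot,\theta)$ has the fixed point
\[
 \bz_\star(\theta)\triangleq\big(\one\otimes\hat x(\theta),\ \bh_\star(\theta)\big),\qquad\bh_\star(\theta)\triangleq-G(\one\otimes\hat x(\theta),\theta).
\]
Outside that set we let these maps be zero.

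Finally, let $Z$ be the inverse of $I-W$ on $\ker J$, and let $\omega(\bz)\triangleq Z\Pi\bx-\alpha Z^2\bh$. From $\bx_{t+1}-\bx_t=(W-I)\bx_t-\alpha\bd_t$ and $\bh_{t+1}-\bh_t=(W-I)\bd_t$, the disagreement is an exact increment:
\begin{equation}\label{eq:telescope}
 \Pi\bx_t=\omega(\bz_t)-\omega(\bz_{t+1}).
\end{equation}

\subsection{Intermediate Results}

We need four lemmas, proved at the end of the appendix. The first is the Bayesian embedding of~\cite{Sternby,Kumar}. Define
\[
 \varrho_{i,t}\triangleq\big(1+\chi(x_{i,t})^\top R_{i,t-1}\chi(x_{i,t})\big)^{1/2},\qquad b_{i,t}\triangleq\sigma R_{i,t-1}\chi(x_{i,t})/\varrho_{i,t},
\]
and $\zeta_{i,t}\triangleq(y_{i,t}-\hxi_{i,t-1}(x_{i,t}))/(\sigma\varrho_{i,t})$.

\begin{lemma}\label{lem:rls}
Given $\cF_t$, the $\xi_i$ are independent with laws $\mathcal N(\hxi_{i,t},\sigma^2R_{i,t})$. The vector $\zeta_t$ is standard Gaussian and independent of $\cF_{t-1}$, and
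\[
 \hxi_{i,t}-\hxi_{i,t-1}=\zeta_{i,t}b_{i,t},\qquad\sum_t\|b_{i,t}\|^2\le\sigma^2p\eta.
\]
Almost surely, $\hxi_{i,t}\to\hxi_{i,\infty}$, $R_{i,t}\to R_i$ and $\xi_i-\hxi_{i,\infty}\in\operatorname{range}R_i$. Every $Q\in\operatorname{range}R_i$ satisfies $Q(x_{i,t})\to0$.
\end{lemma}

On $\R^{nN}\times\ker J$, let $\|\bz\|_\alpha^2\triangleq\|\bx\|^2+\alpha^{3/2}\|\bh\|^2$.

\begin{lemma}\label{lem:contraction}
For $L<\infty$ there is $\bar\alpha(L)\in(0,1]$ with the following property. If $\alpha\le\bar\alpha(L)$, $\theta\in\Theta_L$, and $A$ is a Jacobian of $\Gamma(\cdot,\theta)$ or an average of such Jacobians, then
\[
 \|A\bz\|_\alpha^2\le\|\bz\|_\alpha^2-\tfrac12(1-\sigma_W)\alpha^{3/2}\|\bz\|^2.
\]
\end{lemma}

\begin{lemma}\label{lem:gaps}
(i) If $L<\infty$ and $\alpha\le\bar\alpha(L)$, then almost surely on $\Omega_L$ we have $\sum_t\|\bz_t-\bz_\star(\hxi_t)\|^2<\infty$, and the $\Delta_{j,t}$ have finite limits $\Delta_j$.

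(ii) For all $\tau,B,\varepsilon>0$,
\[
 \lim_{\alpha\to0}\PP_0\Big(\Omega_\infty(\tau/\alpha),\ \sup_t\|\hxi_t\|\le B,\ \max_j\|\Delta_j-\Delta_j^0\|>\varepsilon\Big)=0.
\]
\end{lemma}

The last lemma holds for all matrices simultaneously, so it can be applied to limits that are not adapted.

\begin{lemma}\label{lem:measure}
Let $X_t$ be an adapted process in a Euclidean space. Outside a single null set, the following is true for all matrices $\cM_0,\dots,\cM_N$, where $\cM(\zeta)\triangleq\cM_0+\sum_j\zeta_j\cM_j$. Suppose that
\begin{equation}\label{eq:size}
 \liminf_t\|X_t\|>0,\qquad\sum_t\|X_t\|^2/t^2<\infty,
\end{equation}
and
\begin{equation}\label{eq:approx}
 X_{t+1}=\cM(\zeta_{t+1})X_t+o\big((1+\|\zeta_{t+1}\|)\|X_t\|\big).
\end{equation}
Then there is a probability measure $\mu$, supported on the limit points of $X_t/\|X_t\|$, such that for every matrix $S$
\begin{equation}\label{eq:invariance}
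 \int\E_\zeta\|S\cM(\zeta)X\|\,d\mu(X)=\int\|SX\|\,d\mu(X),
\end{equation}
where $\E_\zeta$ integrates over a standard Gaussian $\zeta\in\R^N$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:alternative}}\label{app:alternative}

Fix a sample path in $\Omega_L$ outside the null sets of the lemmas. In this proof, constants may depend on the path and on $\alpha$. By Lemmas~\ref{lem:rls} and~\ref{lem:gaps}(i), $x_{i,t}\to x_\infty=\hat x(\hxi_\infty)$ and $\Delta_{j,t}\to\Delta_j$. Define the matrix $D$ by $DQ=\nabla Q(x_\infty)$, and let $H=\sum_i\nabla^2(V_i+\hxi_{i,\infty})(x_\infty)\succ0$.

\emph{Step 1: the unlearned subspace.} By \eqref{eq:gap},
\begin{equation}\label{eq:resolvent}
 R_{1,t}=(I+R_{1,t}\Delta_{j,t})R_{j,t},\qquad(I+R_{1,t}\Delta_{j,t})(I-R_{j,t}\Delta_{j,t})=I.
\end{equation}
In the limit, $I+R_1\Delta_j$ is invertible and $R_1=(I+R_1\Delta_j)R_j$. The symmetric matrices $R_j$ therefore have a common kernel, and hence a common range $\cU$. By Lemma~\ref{lem:rls}, every polynomial in $\cU$ vanishes at $x_\infty$, that is,
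\begin{equation}\label{eq:vanish}
 R_j\chi(x_\infty)=0\qquad\text{for all }j.
\end{equation}
Moreover, $\nabla f(x_\infty)=\sum_iD(\xi_i-\hxi_{i,\infty})\in D\cU$. From now on assume $\nabla f(x_\infty)\ne0$, so that $D\cU\ne\{0\}$.

\emph{Step 2: linearization.} Let $\hat x_t=\hat x(\hxi_t)$, and define the adapted quantities
\[
 k_{i,t}\triangleq R_{i,t}\chi(\hat x_t),\qquad\be_t\triangleq\bz_{t+1}-\bz_\star(\hxi_t),\qquad X_t\triangleq t\,(\bk_t,\be_t).
\]
Write $e_j$ for the $j$th block of the $\bx$-part of $\be$, so that $e_{j,t}=x_{j,t+1}-\hat x_t$. Then
\begin{equation}\label{eq:b}
 \varrho_{j,t+1}b_{j,t+1}/\sigma=k_{j,t}+R_{j,t}\big(\chi(\hat x_t+e_{j,t})-\chi(\hat x_t)\big).
\end{equation}
The sequence $\be_t$ is square summable by Lemmas~\ref{lem:contraction} and~\ref{lem:gaps}(i). So is $\bk_t$, by \eqref{eq:b} and Lemma~\ref{lem:rls}. Also $\|k_{1,t}\|\ge c/t$, because $\|\chi\|\ge1$ and $\|R_{1,t}^{-1}\|\le Ct$. This proves \eqref{eq:size}.

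For $X=(\bk,\be)$, set $u_j(X)\triangleq\sigma D(k_j+R_jD^\top e_j)$. By \eqref{eq:vanish}, $\varrho_{j,t}\to1$. Hence \eqref{eq:b} gives
\[
 t\,b_{j,t+1}=O(\|X_t\|),\qquad t\,Db_{j,t+1}=u_j(X_t)+o(\|X_t\|).
\]
The derivative of $\hat x$ at $\hxi_\infty$ maps $\vartheta$ to $-H^{-1}\sum_jD\vartheta_j$. Likewise, that of $\bz_\star$ has the form $\vartheta\mapsto\sum_jT_jD\vartheta_j$ for some matrices $T_j$. Let $A$ be the Jacobian of $\Gamma(\cdot,\hxi_\infty)$ at $\bz_\star(\hxi_\infty)$. From \eqref{eq:Gamma} and the recursion for $R_{i,t}$,
\begin{align*}
 \be_{t+1}&=(A+o(1))\big(\be_t-\bz_\star(\hxi_{t+1})+\bz_\star(\hxi_t)\big),\\
 k_{i,t+1}&=\big(I-R_{i,t+1}\psi(x_{i,t+1})\big)k_{i,t}+R_{i,t+1}\big(\chi(\hat x_{t+1})-\chi(\hat x_t)\big).
\end{align*}
Here $R_{i,t+1}\psi(x_{i,t+1})\to0$ by \eqref{eq:vanish}. Substitute $\hxi_{j,t+1}-\hxi_{j,t}=\zeta_{j,t+1}b_{j,t+1}$ and multiply by $t+1$. We obtain \eqref{eq:approx}, where $\cM(\zeta)X=(\bk^+,\be^+)$ is given by
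\begin{equation}\label{eq:limit}
 k_i^+=k_i-\sum_j\zeta_jR_iD^\top H^{-1}u_j(X),\qquad\be^+=A\be-\sum_j\zeta_jAT_ju_j(X).
\end{equation}

\emph{Step 3: an invariant subspace on which $\bk$ does not move.} Let $\mu$ be given by Lemma~\ref{lem:measure}, and let $\cE\ne\{0\}$ be the linear span of its support. We use \eqref{eq:invariance} with three choices of $S$.

First let $S$ be the orthogonal projector onto $\cE^\perp$. The right-hand side is zero, so Jensen's inequality gives $S\cM_0X=0$ on the support. Thus $\cE$ is invariant under $\cM_0:(\bk,\be)\mapsto(\bk,A\be)$.

Next let $SX$ be a scalar coordinate of $\bk$. By \eqref{eq:limit}, $S\cM(\zeta)X$ equals $SX$ plus a centered Gaussian variable. Its expected absolute value is strictly larger than $|SX|$ unless that variable is zero. Hence $R_iD^\top H^{-1}u_j=0$ holds $\mu$-almost everywhere for all $i,j$. By linearity,
\begin{equation}\label{eq:orth}
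 v^\top H^{-1}u_j(X)=0\qquad\text{for all }v\in D\cU,\ X\in\cE\text{ and all }j.
\end{equation}

Finally, suppose that $\bk=0$ throughout $\cE$. Then $u_j(X)\in D\cU$ on $\cE$, so \eqref{eq:orth} and $H\succ0$ give $u_j=0$ there. Choosing $S$ with $\|SX\|=\|\be\|_\alpha$ yields $\int\|A\be\|_\alpha d\mu=\int\|\be\|_\alpha d\mu$, which contradicts Lemma~\ref{lem:contraction}.

So $\cE$ contains a point $(\bk,\be)$ with $\bk\ne0$. Since $A^s\to0$, it also contains $X=(\bk,0)=\lim_s\cM_0^s(\bk,\be)$.

\emph{Step 4: the algebraic relation.} By \eqref{eq:resolvent}, $k_{1,t}=(I+R_{1,t}\Delta_{j,t})k_{j,t}$. This linear relation passes to the limit points of $X_t/\|X_t\|$, and then to $\cE$. For the point $X$ just found,
\begin{equation}\label{eq:k}
 k_1-k_j=R_1\Delta_jk_j\in\cU,\qquad k_j=(I+R_1\Delta_j)^{-1}k_1.
\end{equation}
In particular, $k_1\ne0$. The vector $u_1(X)-u_j(X)=\sigma D(k_1-k_j)$ lies in $D\cU$, so it is zero by \eqref{eq:orth}. Thus $DR_1\Delta_jk_j=0$ for all $j$.

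Since $D\cU\ne\{0\}$, there is $v\in\R^n$ with $Q\triangleq R_1D^\top v\ne0$. This polynomial vanishes at $x_\infty$, so it is nonconstant, and $Q^\top\Delta_jk_j=0$. Multiplying by $\det(I+R_1\Delta_j)$ gives \eqref{eq:deg} with $R=R_1$ and $k=k_1$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $\delta>0$. Since $\hxi_t=\E[\xi\mid\cF_t]$, Doob's inequality gives a $B$, independent of $\alpha$, with $\PP_0(\sup_t\|\hxi_t\|>B)\le\delta$. The event $\Omega'=\Omega_\infty(\tau/\alpha)\cap\{\sup_t\|\hxi_t\|\le B\}$ is contained in $\Omega_B$. On it, $\hat x(\hxi_\infty)$ lies in a compact ball $\mathcal B$ that does not depend on $\alpha$.

Let $\mathcal D$ be the set of tuples that satisfy \eqref{eq:deg} for some $0\preceq R\preceq\eta I$ and some unit vectors $Q,k$ such that $Q$ has a zero in $\mathcal B$. These parameters range over a compact set, so $\mathcal D$ is closed. Its elements are degenerate, so $(\Delta_j^0)_j$ has a neighborhood disjoint from $\mathcal D$.

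For $\alpha\le\bar\alpha(B)$, Theorem~\ref{thm:alternative} gives $(\Delta_j)_j\in\mathcal D$ almost surely on $\Omega'\setminus\Opt$. By Lemma~\ref{lem:gaps}(ii), $\PP_0(\Omega'\setminus\Opt)\to0$. Since $\delta$ is arbitrary, the claim holds for $\PP_0$, and hence for $\PP$.\qed

\subsection{Proof of Corollary~\ref{cor:main}}\label{app:cor}

(i) The event $\Omega_\infty(0)$ is sure, and $f$ is strongly convex.

(ii) Here $\PP=\PP_0$. The matrix $\bar P=\frac1N\sum_i\nabla^2\xi_i$ is a centered Gaussian vector of dimension $n(n+1)/2$, with covariance at most $(\sigma^2\eta/N)I$. The convex function $F(P)=\exp(N\|P\|_F^2/(4\sigma^2\eta))$ therefore satisfies $\E F(\bar P)\le2^{n(n+1)/4}$. The matrices $\frac1N\sum_i\nabla^2\hxi_{i,t}$ form a martingale closed by $\bar P$. By Doob's inequality, the probability that one of them, or $\bar P$, has norm greater than $m_V/2$ is at most $2^{n(n+1)/4}e^{-Nm_V^2/(16\sigma^2\eta)}$. Otherwise $\Omega_\infty(0)$ holds and $f$ is strongly convex. Now apply Theorem~\ref{thm:main}.

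(iii) The preliminary answers add the same matrix, bounded below by $c\ell I$, to every $R_{i,0}^{-1}$. They leave \eqref{eq:gap0} unchanged, and the conditional law of $\xi$ given them has a density. Theorem~\ref{thm:main} and dominated convergence give $\PP(\Omega_\infty(0)\setminus\Opt)\to0$ for each $\ell$.

Let $\PP_0$ be the Gaussian law defined before the preliminary answers. Lemma~\ref{lem:rls} and Doob's inequality give $\E\sup_{t\ge0}\|\hxi_t-\xi\|^2\le C/\ell$, uniformly in $\alpha$. By absolute continuity, $\PP(\sup_t\|\hxi_t-\xi\|>m_V/2)\le\delta$ for large $\ell$ and all $\alpha$. For convex users, the complementary event implies $\Omega_\infty(0)$.\qed

\subsection{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

\emph{Degenerate tuples are rare.} Let $\mathcal H$ be the span of the matrices $\psi(x)-\psi(x')$. Let $\mathcal V$ be either $\mathcal H$ or the space of all symmetric matrices. Fix a symmetric $R$, a nonconstant unit $Q$ and a unit $k$. The polynomial $\Delta\mapsto Q^\top\Delta\adj(I+R\Delta)k$ has linear part $Q^\top\Delta k$. At $\Delta=\psi(x)-\psi(x')$ this part equals $Q(x)k(x)-Q(x')k(x')$. The product $Qk$ is nonconstant, so the polynomial is not identically zero on $\mathcal V$, and its zero set has codimension at least one.

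The parameters $(R,Q,k)$ range over a set of dimension $p(p+1)/2+2(p-1)=N_0-2$. By the fiber dimension bound for semialgebraic sets, the degenerate tuples in $\mathcal V^{N_0-1}$ form a set of dimension at most
\[
 N_0-2+(N_0-1)(\dim\mathcal V-1)=(N_0-1)\dim\mathcal V-1.
\]
This set is Lebesgue null. Note also that a tuple with a nondegenerate subtuple is nondegenerate.

\emph{Part (i).} For fixed $R_{1,0}$, the map $(R_{j,0})_{j=2}^{N_0}\mapsto(\Delta_j^0)_{j=2}^{N_0}$ on positive definite matrices is a diffeomorphism onto an open set. The claim follows from Fubini's theorem.

\emph{Part (ii).} Take a shortest directed path $i_0,i_1,\dots$ of length $N_0(\ell_1+1)$. Let $\mathcal I$ consist of the $N_0$ nodes $i_b$ for which $b$ is a positive multiple of $\ell_1+1$, and give one of them the label $1$. The entry $[\WW^s]_{i_bi_a}$ is zero for $a<b-s$ and positive for $a=b-s$. For $i_b\in\mathcal I$ and $0\le s\le\ell_1$, the numbers $b-s$ are distinct and positive. Looking at the first nonzero entry along the path, we conclude that
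\begin{equation}\label{eq:indep}
 \one^\top\text{ and the rows }[\WW^s]_j,\ j\in\mathcal I,\ 0\le s\le\ell_1,\text{ are linearly independent.}
\end{equation}

The map $\bx_0\mapsto(\Delta_j^0)_{j\in\mathcal I\setminus\{1\}}\in\mathcal H^{N_0-1}$ is polynomial, and the series \eqref{eq:gap0} converges locally uniformly on $\mathbb C^{nN}$. It suffices to find one complex point at which the differential is onto. Indeed, the map is then a submersion at almost every real point, so preimages of null sets are null.

Choose $a_1,\dots,a_{\ell_0}\in\R^n$ such that no nonzero polynomial of degree at most three vanishes at all of them. The eigenvectors of $\WW$ span $\mathbb C^N$. By \eqref{eq:indep}, there are $N_0\ell_0$ eigenvectors on whose span the functionals $[\WW^s]_j$, $j\in\mathcal I$, $1\le s\le\ell_0$, are independent. We can therefore choose $\bx_0$, with each of its $n$ coordinate vectors in this span, such that
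\[
 x^0_{j,s}=a_s\qquad(j\in\mathcal I,\ 1\le s\le\ell_0).
\]
Let $\Lambda$ be the set of products of at most three of the corresponding eigenvalues, including the empty product. It has at most $\ell_1$ elements, all of modulus at most one.

Suppose that a linear functional annihilates the range of the differential at this $\bx_0$. Its $j$th component acts by $\psi(x)-\psi(x')\mapsto\phi_j(x)-\phi_j(x')$, where $\phi_j$ is a polynomial of degree at most four. Set $\phi_1=-\sum_{j\ne1}\phi_j$. Varying the $l$th coordinate vector of $\bx_0$ gives
\begin{equation}\label{eq:annihilate}
 \sum_{j\in\mathcal I}\sum_{s\ge1}\partial_l\phi_j(x^0_{j,s})\,[\WW^sv]_j=0\qquad\text{whenever }\one^\top v=0.
\end{equation}
The sequence $\partial_l\phi_j(x^0_{j,s})$ is a linear combination of the sequences $\lambda^s$, $\lambda\in\Lambda$. Hence, for $|y|<1$,
\[
 \pi_j(y)\triangleq\prod_{\lambda\in\Lambda}(1-\lambda y)\sum_{s\ge1}\partial_l\phi_j(x^0_{j,s})\,y^s
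\]
is a polynomial of degree at most $\ell_1$. On zero-sum vectors $\WW$ has norm less than one. Replacing $v$ by $\prod_\lambda(I-\lambda\WW)v$ in \eqref{eq:annihilate} thus shows that $\sum_{j\in\mathcal I}[\pi_j(\WW)]_j$ is a multiple of $\one^\top$.

By \eqref{eq:indep}, every $\pi_j$ is zero. So $\partial_l\phi_j$ vanishes at $a_1,\dots,a_{\ell_0}$, and hence identically. As $l$ was arbitrary, all $\phi_j$ are constant and the functional is zero.\qed

\subsection{Proof of Proposition~\ref{prop:scalar}}\label{app:scalar}

\emph{Part (ii).} Let $\alpha\le\bar\alpha(0)$, suppose that $f'(x_\infty)\ne0$, and take $X=(\bk,0)$ from Appendix~\ref{app:alternative}. Now $D\cU=\R$, so \eqref{eq:orth} gives $Dk_j=0$, and each $k_j$ is a constant. By \eqref{eq:k}, $k_1-k_j$ vanishes at $x_\infty$. Hence all $k_j$ equal the same nonzero constant, and $R_1\Delta_jk_1=0$. Pairing $\Delta_jk_1$ with a nonconstant $Q\in\cU$ gives $\sum_{s\ge1}(x_{j,s}-x_{1,s})=0$ for all $j$.

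Let $\bg_\infty=\lim\bg_t=-\lim\bh_t$. By \eqref{eq:telescope} and $\bh_0=0$,
\[
 0=\sum_{s\ge1}\Pi\bx_s=(Z-I)\Pi\bx_0-\alpha Z^2\bg_\infty.
\]
Therefore $\alpha\bg_\infty=(I-W)W\bx_0$, which is a fixed nonzero vector. Since $\|\bg_\infty\|\le C(1+\|\hxi_\infty\|)$, failure forces $1+\|\hxi_\infty\|\ge c/\alpha$. Finally, $\hxi_\infty=\E[\xi\mid\cF_\infty]$, so Jensen's inequality gives $\E e^{c\|\hxi_\infty\|^2}\le C$ for a small $c$, uniformly in $\alpha$. This proves the bound under $\PP_0$, and the limit under $\PP$ follows.

\emph{Part (i).} We drop the agent index and put $a=1-\alpha\kappa\in(-1,1)$. The estimates converge, so $x_t$ converges to $x_\infty=\hat x(\hxi_\infty)$ and $\varrho_t$ is bounded. Let $n_t=t+1/\eta$ and $S_t=n_tx_t-\sum_{s=1}^tx_s$. Let $1/\iota_t$ be the diagonal entry of $R_t$ that corresponds to the slope. Inverting the $2\times2$ matrix $R_t^{-1}$ gives
\[
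 \iota_t-\iota_{t-1}=\frac{S_t^2}{n_{t-1}n_t},\qquad\hat q_t-\hat q_{t-1}=\frac{\sigma\varrho_t\zeta_tS_t}{n_t\iota_t}.
\]
Given $\cF_\infty$, the variable $f'(x_\infty)=q-\hat q_\infty$ is Gaussian with variance $\sigma^2/\iota_\infty$. It suffices to prove that $\iota_\infty<\infty$ almost surely.

Let $\gamma_t=n_tg_t/\kappa$, $v_t=(S_t-\gamma_t,\gamma_t)$ and $\lambda_t=\sigma\varrho_t/(\kappa\iota_t)$. The sequence $\lambda_t$ is predictable. From $S_{t+1}=S_t-(1-a)\gamma_t$ and $g_{t+1}=ag_t+\hat q_{t+1}-\hat q_t$, we get
\begin{align*}
 v_{t+1}&=\tilde v_t+\lambda_{t+1}\zeta_{t+1}(\one^\top\tilde v_t)(-1,1),\\
 \tilde v_t&\triangleq\big(S_t-\gamma_t-a\gamma_t/n_t,\ a(1+1/n_t)\gamma_t\big).
\end{align*}
Let $\Phi(y,\gamma)=(y^2+\gamma^2/4)^{1/4}$. For large $t$, Young's inequality gives
\begin{equation}\label{eq:det}
 \Phi(\tilde v_t)^4\le(1+C/t^2)\Phi(v_t)^4-c\gamma_t^2.
\end{equation}
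By homogeneity and Taylor's formula, uniformly in $v\ne0$ as $\lambda\to0$,
\[
 \E_\zeta\Phi\big(v+\lambda\zeta(\one^\top v)(-1,1)\big)=\Phi(v)\big(1+\lambda^2\varphi(v)+O(\lambda^3)\big),
\]
where $\varphi$ is a continuous function of the direction of $v$. Since $\Phi(1-s,s)=1-s/2-s^2/16+O(s^3)$, we have $\varphi(\pm1,0)=-1/16$.

Fix a small $r>0$. If $|\gamma_t|\le r\|v_t\|$, the noise step does not increase the expectation of $\Phi$ when $\lambda_{t+1}$ is small. Otherwise, for large $t$, \eqref{eq:det} reduces $\Phi$ by a fixed factor, which outweighs $1+C\lambda_{t+1}^2$. So there are deterministic $t_1$ and $\lambda_\ast>0$ such that
\[
 \E[\Phi(v_{t+1})\mid\cF_t]\le(1+C/t^2)\Phi(v_t)\quad\text{whenever }t\ge t_1\text{ and }\lambda_{t+1}\le\lambda_\ast.
\]
Start at any deterministic time after $t_1$ and stop when $\lambda_{t+1}>\lambda_\ast$. Supermartingale convergence shows that $v_t$ is almost surely bounded on $\{\lambda_t\to0\}$. This event contains $\{\iota_\infty=\infty\}$. But if $v_t$ is bounded, then so is $S_t$, and $\iota_\infty<\infty$. Hence $\{\iota_\infty=\infty\}$ is null.\qed

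\subsection{Proof of Lemma~\ref{lem:rls}}

The points $x_{i,t}$ are $\cF_{t-1}$-measurable. Bayes' rule and induction give the posterior and the law of $\zeta_t$, as for the Kalman filter. The Sherman--Morrison formula gives the increment of $\hxi_{i,t}$ and the identity $b_{i,t}b_{i,t}^\top=\sigma^2(R_{i,t-1}-R_{i,t})$. Taking traces proves the bound. The martingale $\hxi_{i,t}$ is bounded in $L^2$ and $R_{i,t}$ is decreasing, so both converge.

We claim that
\[
 \operatorname{range}R_i=\{Q:\sup\nolimits_tQ^\top R_{i,t}^{-1}Q<\infty\}.
\]
If $Q=R_iv$, then $Q^\top R_{i,t}^{-1}Q\le v^\top R_iv$, because $R_i\preceq R_{i,t}$. Conversely, if the supremum is finite and $v\in\ker R_i$, then $(v^\top Q)^2\le(v^\top R_{i,t}v)(Q^\top R_{i,t}^{-1}Q)\to0$. This proves the claim, which says that $Q\in\operatorname{range}R_i$ exactly when $\sum_tQ(x_{i,t})^2<\infty$.

For $s\le t$ we have $\E[(\xi_i-\hxi_{i,t})^\top R_{i,s}^{-1}(\xi_i-\hxi_{i,t})]\le\sigma^2p$. Let $t\to\infty$ using Fatou's lemma, and then $s\to\infty$ using monotone convergence. The claim then gives $\xi_i-\hxi_{i,\infty}\in\operatorname{range}R_i$ almost surely.\qed

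\subsection{Proof of Lemma~\ref{lem:contraction}}

This is a variant of the usual gradient tracking estimate~\cite{QL}. We have
\[
 A\bz=\big(W\bx-\alpha(\bh+\mathbf H\bx),\ W\bh+(W-I)\mathbf H\bx\big),
\]
where $\mathbf H$ is symmetric and block diagonal, $\|\mathbf H\|\le L_V+L$, and the average of its blocks is at least $\frac{m_V}2I$. Let $(a_1,a_2,a_3)=(\|J\bx\|,\|\Pi\bx\|,\|\bh\|)$, and let primes denote the same quantities for $A\bz$. For small $\alpha$,
\begin{gather*}
 a_1'\le(1-\alpha m_V/2)a_1+C\alpha a_2,\\
 a_2'\le\sigma_Wa_2+C\alpha(a_1+a_2+a_3),\qquad a_3'\le\sigma_Wa_3+C(a_1+a_2).
\end{gather*}
Square these using $(\lambda u+v)^2\le\lambda u^2+v^2/(1-\lambda)$ for $0\le\lambda<1$. This gives
\[
 \|A\bz\|_\alpha^2\le\big(1-\tfrac{\alpha m_V}2+C\alpha^{3/2}\big)a_1^2+(\sigma_W+C\alpha)a_2^2+\alpha^{3/2}(\sigma_W+C\alpha^{1/2})a_3^2,
\]
and the claim follows for small $\alpha$.\qed

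\subsection{Proof of Lemma~\ref{lem:gaps}}

Fix $B$, $L<\infty$, $\alpha\le\bar\alpha(L)$ and an integer $t_0$. Constants in this proof do not depend on $\alpha$ or $t_0$. Let $T$ be the first $t\ge t_0$ at which $\hxi_t$ is outside the compact set $\Theta_L\cap\{\|\theta\|\le B\}$. Multiply $\bz_\star$ by a smooth cutoff equal to one near this set, so that it becomes a compactly supported $C^2$ map. Put $\tz_t=\bz_t-\bz_\star(\hxi_t)$.

\emph{Step 1: tracking error.} Let $v_t=\sum_i\|b_{i,t+1}\|^2$. By Lemma~\ref{lem:rls} and Taylor's formula, the increment $\bz_\star(\hxi_{t+1})-\bz_\star(\hxi_t)$ has conditional mean and conditional second moment of size at most $Cv_t$. With $Y_t=1+\|\tz_t\|_\alpha^2$, Lemma~\ref{lem:contraction} gives
\[
 \E[Y_{t+1}\mid\cF_t]\le(1+Cv_t)Y_t-c\alpha^{3/2}\|\tz_t\|^2,\qquad t_0\le t<T.
\]
The product $\prod_t(1+Cv_t)$ has a deterministic bound. After decreasing $c$, the process
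\[
 Y_t\prod_{s=t_0}^{t-1}(1+Cv_s)^{-1}+c\alpha^{3/2}\sum_{s=t_0}^{t-1}\|\tz_s\|^2,
\]
stopped at $T$, is therefore a nonnegative supermartingale. Let
\[
 \Xi\triangleq\sup_{t_0\le t<T}\|\tz_t\|_\alpha^2+\alpha^{3/2}\sum_{t_0\le t<T}\|\tz_t\|^2.
\]
The maximal inequality yields
\begin{equation}\label{eq:Xi}
 \PP_0(\Xi>M\mid\cF_{t_0})\le C(1+\|\bz_{t_0}\|^2)/M.
\end{equation}

\emph{Step 2: the gaps after time $t_0$.} Let $\delta_{i,t}=\psi(x_{i,t})-\psi(\bar x_t)$, so that the terms of \eqref{eq:gap} are $\delta_{j,t}-\delta_{1,t}$. For bounded iterates,
\begin{equation}\label{eq:taylor}
 \delta_{i,t}=\psi'(\bar x_t)[\Pi\bx_t]_i+O(\|\Pi\bx_t\|^2),
\end{equation}
where $[\cdot]_i$ is the $i$th block. Work on $\{T=\infty,\ \Xi\le M\}$ and let constants depend on $M$. For $t\ge t_0$ we have $\|\bx_t\|\le C$ and $\|\bd_t\|\le C\|\tz_t\|$. Hence $\alpha\bd_t$ and $\alpha\tz_t$ have $\ell^2$ norms at most $C\alpha^{1/4}$ over $t\ge t_0$. Since
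\begin{equation}\label{eq:split}
 \bar x_{t+1}-\bar x_t=-\frac\alpha N\sum_id_{i,t},\qquad\Pi\bx_{t+1}=W\Pi\bx_t-\alpha\Pi\bd_t,
\end{equation}
the sequences $\bar x_{t+1}-\bar x_t$, $\Pi\bx_t$ and $\omega(\tz_t)$ have $\ell^2$ norms at most $C\beta$, where $\beta\triangleq\|\Pi\bx_{t_0}\|+\alpha^{1/4}$. By \eqref{eq:telescope},
\[
 \Pi\bx_t=\big(\omega(\tz_t)-\omega(\tz_{t+1})\big)+\alpha Z^2\big(\bh_\star(\hxi_{t+1})-\bh_\star(\hxi_t)\big).
\]

Insert this in \eqref{eq:taylor} and sum over $t\ge t_0$. The quadratic remainders contribute at most $C\beta^2$. By summation by parts and the Cauchy--Schwarz inequality, the first bracket gives a convergent series of size at most $C(\beta+\beta^2)$.

For the second bracket, multiply the $t$th term by the indicator of $\{\|\bar x_t\|\le C\}$. This indicator is $\cF_t$-measurable and equals one on our event. Taylor's formula splits the series into $\alpha$ times a martingale with conditional variances at most $Cv_t$, and $\alpha$ times a series dominated by $C\sum_t\|\hxi_{t+1}-\hxi_t\|^2$. Both converge almost surely and are bounded in $L^1$ by a constant. Therefore, almost surely on $\{T=\infty,\ \Xi\le M\}$, the series $\sum_t\delta_{i,t}$ converges and
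\begin{equation}\label{eq:tail}
 \Big\|\sum_{t\ge t_0}\delta_{i,t}\Big\|\le C(\beta+\beta^2)+\alpha\Upsilon,\qquad\Upsilon\ge0,\quad\E\Upsilon\le C.
\end{equation}
By \eqref{eq:Xi}, $\Xi$ is almost surely finite. Taking the union over integers $B,t_0,M$ proves (i).

\emph{Step 3: the gaps before time $t_0$.} For (ii), take $L=B$ and $t_0=\lceil\tau/\alpha\rceil$. Work on the event $\{\max_{t\le t_0}\|\hxi_t\|\le B\}\in\cF_{t_0}$. Let $r_t=1+\max_{s\le t}\|\bx_s\|$. By \eqref{eq:Gamma}, $\|\bg_t\|+\|\bh_t\|\le Cr_t$ and $r_{t+1}\le(1+C\alpha)r_t$. So $\|\bz_t\|\le C$ for $t\le t_0$. Then \eqref{eq:split} gives, for $t\le t_0$,
\[
 \|\Pi\bx_t\|+\|\omega(\bz_t)\|\le C(\sigma_W^t+\alpha),\qquad\sum_{s<t_0}\|\bar x_{s+1}-\bar x_s\|\le C.
\]
Fix $t_1\ge1$ and let $\alpha$ be so small that $t_0>t_1$. By \eqref{eq:telescope}, \eqref{eq:taylor} and summation by parts,
\[
 \Big\|\sum_{t_1\le t<t_0}\delta_{i,t}\Big\|\le C(\sigma_W^{t_1}+\alpha).
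\]
The tail of \eqref{eq:gap0} from $t_1$ on is at most $C\sigma_W^{t_1}$. The terms of \eqref{eq:gap} before $t_1$ differ from those of \eqref{eq:gap0} by at most $C\alpha t_1^2$ in total. Finally, $\beta\le C\alpha^{1/4}$ and $\|\bz_{t_0}\|\le C$, so \eqref{eq:Xi} and \eqref{eq:tail} show that the sum over $t\ge t_0$ tends to zero in probability on $\{T=\infty\}$. Letting $\alpha\to0$ and then $t_1\to\infty$ proves (ii).\qed

\subsection{Proof of Lemma~\ref{lem:measure}}

Let $\Sigma_T=\sum_{t\le T}\|X_t\|$. Under \eqref{eq:size}, $\Sigma_T\ge cT$ for large $T$, and $X_{T+1}=o(T)$. For a tuple of matrices $\mathbf S=(S_0,\dots,S_N)$, put
\[
 \phi_{\mathbf S}(X,\zeta)=\Big\|\Big(S_0+\sum_j\zeta_jS_j\Big)X\Big\|,\qquad\bar\phi_{\mathbf S}(X)=\E_\zeta\phi_{\mathbf S}(X,\zeta).
\]
The martingale differences $\phi_{\mathbf S}(X_t,\zeta_{t+1})-\bar\phi_{\mathbf S}(X_t)$ and $(\|\zeta_{t+1}\|-\E\|\zeta_{t+1}\|)\|X_t\|$ have conditional variances at most $C\|X_t\|^2$. Hence, almost surely on the event \eqref{eq:size},
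\begin{align}
 \sum_{t\le T}\big(\phi_{\mathbf S}(X_t,\zeta_{t+1})-\bar\phi_{\mathbf S}(X_t)\big)&=o(\Sigma_T),\label{eq:lln}\\
 \sum_{t\le T}(1+\|\zeta_{t+1}\|)\|X_t\|&=O(\Sigma_T),\label{eq:lln2}
\end{align}
simultaneously for all $\mathbf S$ with rational entries. Since
\[
 |\phi_{\mathbf S}(X,\zeta)-\phi_{\mathbf S'}(X,\zeta)|\le C\|\mathbf S-\mathbf S'\|(1+\|\zeta\|)\|X\|,
\]
\eqref{eq:lln2} extends \eqref{eq:lln} to all real $\mathbf S$ on the same event.

Now assume \eqref{eq:approx} and take $S_j=S\cM_j$. By \eqref{eq:lln} and \eqref{eq:lln2},
\[
 \sum_{t\le T}\bar\phi_{\mathbf S}(X_t)=\sum_{t\le T}\|SX_{t+1}\|+o(\Sigma_T)=\sum_{t\le T}\|SX_t\|+o(\Sigma_T).
\]
Let $\mu_T$ put mass $\|X_t\|/\Sigma_T$ at $X_t/\|X_t\|$ for each $t\le T$ with $X_t\ne0$, and let $\mu$ be a weak limit point of $\mu_T$ on the unit sphere. Since $\Sigma_T\to\infty$, the measure $\mu$ is supported on limit points of $X_t/\|X_t\|$. The functions $\bar\phi_{\mathbf S}$ and $\|S\cdot\|$ are continuous and positively homogeneous of degree one. Dividing the last display by $\Sigma_T$ and passing to the limit gives \eqref{eq:invariance}.\qed

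\end{document}
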